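\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\title{From Representation Alignment to Mode Connectivity\\ with One Spare Neuron}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Networks with aligned representations can be stitched together at little cost. We ask whether they can also be deformed into one another, inside their own architecture, without passing through models of high risk. We show that one spare neuron per layer suffices, with no assumption on redundancy, conditioning or training. For relative misalignment $\eps$, the price is of order $\sqrt\eps$ at every width, whereas stitching costs $\eps$. With $m$ spare neurons out of $d$, it is of order $\min\{\sqrt\eps,\eps d/m\}$. Whitened quadratic networks show that both rates are optimal. The proof rests on a dimension-free form of the Steinitz exchange lemma. We derive it from a rounding theorem for volume sampling: a continuous path of distributions with small mean error yields a sequence of single swaps in which every set has small error, losing only an absolute constant.
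\end{abstract}

\section{Introduction}

Independently trained networks resemble each other in two well-documented ways. First, their representations tend to be aligned \citep{kornblith2019,huh2024}, and the lower layers of one can be attached to the upper layers of another through a linear map \citep{lenc2015}. Second, their parameters tend to be joined by paths of low loss, a property called \emph{mode connectivity} \citep{draxler2018,garipov2018}. \citet{bansal2021} noted that stitching at successive layers gives a discrete sequence of good models between two networks. They regarded this as complementary to mode connectivity, since a sequence is not a path. Does alignment force a path to exist? If so, how much more does the path cost than the stitching?

The cost of stitching was bounded by \citet{insulla2025}. Consider models $h_q=g_q\circ f_q$, $q=1,2$, where $g_2$ is $\kappa$-Lipschitz, and let $\tilde A$ be the mean squared residual of the regression of $f_2$ on $f_1$. Their Theorem 1 says that the least squares stitcher $s$ satisfies
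\begin{equation}\label{eq:stitch}
\cR(g_2\circ s\circ f_1)^{1/2}\le \cR(h_2)^{1/2}+\kappa\tilde A^{1/2},
\end{equation}
where $\cR$ is the squared risk. The spectrum of $f_1$ plays no role in this bound. We look for a statement of the same kind that holds along a whole path.

The difficulty is that alignment concerns the span of a layer, while a path has to move individual neurons. Unless the width is doubled, the neurons of one model must be removed before all those of the other are in place. If the two spans coincide, the Steinitz exchange lemma tells us how to proceed. If they are only close, the mixed families may be nearly dependent, and then they amplify the misalignment.

Existing guarantees of mode connectivity rely on other mechanisms. Sublevel sets become connected, exactly or approximately, at large width \citep{freeman2017,venturi2019,nguyen2021note}. Two networks are connected if each tolerates the loss of half its neurons \citep{kuditipudi2019,shevchenko2020}, or more generally if suitable retrained subnetworks of at most half the width perform well \citep{nguyen2021}. They are also connected if their neurons can be matched one to one \citep{entezari2022,ferbach2024}, and one extra neuron per layer joins the permuted copies of a minimizer \citep{simsek2021}. Aligned networks need have none of these properties. Every neuron may be needed, and no neuron of one may resemble a neuron of the other.

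Our tool is volume sampling, whose mean error at a fixed sample size is well understood \citep{deshpande2006,guruswami2012,derezinski2020}. The closest technique is that of \citet{shah2026}. To find good pivots for Gaussian elimination, they couple volume samples of successive sizes and add up the expected costs along the resulting chain. In our problem such a sum loses a factor equal to the width. Most of our work goes into removing that loss.

The contributions are the following.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item We prove two results on exchanging approximate spanning sets.
\begin{itemize}[leftmargin=*]
\item A path of weighted volume sampling distributions can be rounded to a sequence of swaps. The largest error in the sequence is at most an absolute constant times the largest \emph{mean} error on the path (Theorem~\ref{thm:round}).
\item If vectors of total squared norm $B$ lie within total squared distance $T$ of the span of another family, they can replace that family one at a time with error $O(\sqrt{TB})$ throughout (Theorem~\ref{thm:exchange}).
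\end{itemize}
\item We determine the worst-case cost of connecting aligned networks, up to constants.
\begin{itemize}[leftmargin=*]
\item Layerwise alignment and one spare neuron per layer give a path of low risk, at any width and depth (Theorem~\ref{thm:main}). For one hidden layer and a scalar output, \eqref{eq:stitch} holds up to a constant in its last term along a path from the stitched model to $h_2$.
\item The rate $\min\{\sqrt\eps,\eps d/m\}$ is attained by quadratic networks whose features are whitened and have centered kernel alignment (CKA) equal to $1-\eps$. This lower bound applies to all continuous paths (Theorem~\ref{thm:lower}).
\end{itemize}
\end{enumerate}

\paragraph{Structure of the paper} Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:exchange} proves the rounding and exchange theorems, and Section~\ref{sec:paths} applies them to networks. Section~\ref{sec:conclusion} concludes. The lemmas are proved in the Appendix.

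\section{Preliminaries}\label{sec:prelim}

Throughout, $C$ and $c$ are positive absolute constants that may change from line to line. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm.

\paragraph{Setup} A network with $L$ hidden layers of width $d$ and activation $\sigma$ computes
\[
f^{(0)}=x,\qquad f^{(l)}=\sigma\big(W^{(l)}f^{(l-1)}+c^{(l)}\big),\qquad h=W^{(L+1)}f^{(L)}+c^{(L+1)}.
\]
We write $\theta$ for its parameters and $\cR(\theta)=\E\|h(x)-y\|^2$ for its risk. The law of $(x,y)$ may be a population or an empirical distribution. We fix two networks $\theta_1,\theta_2$ and mark their weights and features by subscripts. These features and $y$ are assumed square integrable. The activation is continuous, and it is $1$-Lipschitz if $L\ge2$. Two modalities are covered by taking $x=(x_1,x_2)$ and letting model $q$ read only $x_q$.

\paragraph{Misalignment} Fix $1\le m\le d$, and in each hidden layer of model 1 choose a set $I_l$ of $d-m$ neurons. We call the other $m$ neurons \emph{spare}. They may have been added as padding, but they are also allowed to be in use. Define
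\[
\tilde A_l=\min_s\E\big\|s(f_1^{(l)})-f_2^{(l)}\big\|^2,\qquad B_l=\E\big\|f_2^{(l)}-\E f_2^{(l)}\big\|^2,
\]
where $s$ ranges over affine maps that read only the coordinates in $I_l$. Let $s^{(l)}$ be a minimizer, and set $s^{(0)}=\mathrm{id}$ and $\tilde A_0=0$. Thus $\tilde A_l$ is the quantity in \eqref{eq:stitch} for centered features. Since a layer is fed by the one below it, we also use
\[
\alpha_l=\tilde A_l+\|W_2^{(l)}\|^2\tilde A_{l-1}.
\]
The \emph{relative misalignment} of layer $l$ is $\alpha_l/B_l$.

\paragraph{Heads} Let $g^{(l)}$ be the part of model 2 above layer $l$, so that $h_2=g^{(l)}\circ f_2^{(l)}$. Let $V_l\neq0$ be any matrix such that
\[
\|g^{(l)}(z)-g^{(l)}(z')\|\le\|V_l(z-z')\|\quad\text{for all }z,z'\in\R^d.
\]
Put $\kappa_l=\|V_l\|$ and $\rho_l=\|V_l\|_F^2/\kappa_l^2\le d$. For a $\kappa$-Lipschitz head one may take $V_l=\kappa I$. In the last layer one may take $V_L=W_2^{(L+1)}$, and then $\rho_L$ is at most the number of outputs.

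\section{Exchange of Approximate Spanning Sets}\label{sec:exchange}

In this section neurons are vectors $(v_i)_{i\in E}$ in a real Hilbert space, where $E$ is finite. Given finitely many target vectors $y_q$, the error of a set $S\subseteq E$ is
\[
\err(S)=\sum_q\dist^2\big(y_q,\spn\{v_i:i\in S\}\big).
\]
For a distribution $\mu$ on sets we write $\err(\mu)=\E_{S\sim\mu}\err(S)$. A \emph{swap} replaces one element of a set by another.

\subsection{Volume sampling}

Let $\vol^2(S)$ be the Gram determinant of $(v_i)_{i\in S}$. Volume sampling of size $n$ draws an $n$-set with probability proportional to $\vol^2(S)$. The next lemma collects essentially known facts about its mean error; compare \citet{deshpande2006} and \citet{guruswami2012}, and \citet{darroch1964} for part (ii). We write $e_n$ for the elementary symmetric polynomials.

\begin{lem}\label{lem:mean}
Let $b_1,\dots,b_d$ have Gram eigenvalues $\eta_1\ge\dots\ge\eta_d>0$, and let the targets be $y_q=\sum_jV_{qj}b_j$. Let $\mu$ be volume sampling of size $n<d$ from the $b_j$, and put $\lambda=e_{n+1}(\eta)/e_n(\eta)$. Then:
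\begin{enumerate}[label=(\roman*)]
\item $\err(\mu)\le\lambda\min\{(n+1)\|V\|^2,\|V\|_F^2\}$, and $\err(\mu)=(n+1)\lambda$ if $V=I$;
\item $n\le\sum_i\eta_i/(\eta_i+\lambda)\le n+1$;
\item $(n+1-k)\lambda\le\sum_{i>k}\eta_i$ for $0\le k\le n$.
\end{enumerate}
\end{lem}

\paragraph{Tilting and conditioning} Until the end of Section~\ref{sec:round}, the $v_i$ are linearly independent and $n<|E|$ is fixed. For $\xi\in\R^E$ write $\xi(S)=\sum_{i\in S}\xi_i$. Let $\cT$ be the family of all distributions on $n$-sets of the form
\[
\mu(S)\ \propto\ \vol^2(S)\,e^{\xi(S)}\,\mathbf 1\{D\subseteq S\subseteq F\},\qquad D\subseteq F\subseteq E,\quad |D|\le n\le|F|,
\]
with the topology of the probability simplex. It contains every point mass.

We write $\mu[i]$ for the probability that $i\in S$, and $\mu_i$ for $\mu$ conditioned on this event. Similarly, $\mu_{ij}$ is $\mu$ conditioned on $i,j\in S$. The \emph{tilt} $\mu^\xi$ is proportional to $\mu(S)e^{\xi(S)}$. Tilting and conditioning commute, and both preserve $\cT$. We use two elementary observations.

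\begin{description}
\item[Segments.] If $0<\mu[i]<1$, the line segment from $\mu(\,\cdot\mid i\notin S)$ to $\mu_i$ contains $\mu$. It lies in $\cT$, because its interior points are tilts of $\mu$ in coordinate $i$. The mean error is affine on it.
\item[Descent.] By moving repeatedly to the better end of such a segment, we join any $\mu\in\cT$ to a point mass. Along this path in $\cT$, neither the mean error nor the support increases.
\end{description}

For the next three lemmas, assume that $\err(S)>0$ for all $S$. Put
\[
G(\mu)=\log\err(\mu),\qquad \hat\mu(S)=\mu(S)\err(S)/\err(\mu).
\]

\begin{lem}\label{lem:couple}
Let $\mu\in\cT$ and $S\sim\mu$.
\begin{enumerate}[label=(\roman*)]
\item If $\mu[i]>0$, then $S$ can be coupled with $S'\sim\mu_i$ so that $S'\subseteq S\cup\{i\}$. In particular, $\mu_i[j]\le\mu[j]$ for $j\ne i$.
\item $S$ can be coupled with $S'\sim\hat\mu$ so that the two sets differ by at most one swap.
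\end{enumerate}
\end{lem}

For $|U|\le n$, let $\cT_U$ consist of those $\mu\in\cT$ under which $U\subseteq S$ almost surely. We call $r=n-|U|$ the \emph{rank} of $\cT_U$. If $r\ge1$ and $\mu\in\cT_U$, then $\pi_\mu(i)=\mu[i]/r$, for $i\notin U$, is the law of a uniformly chosen element of $S\setminus U$. The set $U$ will be clear from the context.

As a function of the tilt, $G$ is a difference of two log-partition functions. Each of them can have second derivatives of order $r$, but Lemma~\ref{lem:couple}(ii) makes these nearly cancel.

\begin{lem}\label{lem:smooth}
Let $\mu\in\cT_U$, of rank $r\ge1$.
\begin{enumerate}[label=(\roman*)]
\item The total variation distance between $\mu$ and $\mu^\xi$ is at most $\sqrt r\,\|\xi\|_\infty$.
\item The function $\xi\mapsto G(\mu^\xi)$ has gradient $(\hat\mu[i]-\mu[i])_{i\in E}$ at zero. At every point, its Hessian $H$ satisfies $|u^THw|\le10\sqrt r\,\|u\|_\infty\|w\|_\infty$.
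\end{enumerate}
\end{lem}

Conditioning on a typical element lowers the rank by one and can raise $G$ by order $1/r$, which is not summable in $r$. However, the increase is proportional to the size of the gradient. A short gradient step taken beforehand therefore pays for it, up to a summable remainder. Set
\[
\beta_r=r^{-7/8},\qquad\delta_r=15\,r^{-5/4}.
\]

\begin{lem}\label{lem:step}
Let $\mu\in\cT_U$, of rank $r\ge1$. There is a $\xi$ with $\|\xi\|_\infty\le\beta_r$ such that
\[
G(\mu^\xi)\le G(\mu)+\delta_r\qquad\text{and}\qquad
\pi_\mu\big\{i:G(\mu_i^\xi)\le G(\mu)+\delta_r\big\}\ge1-2r^{-1/8}.
\]
\end{lem}

\subsection{Rounding a path of distributions}\label{sec:round}

\begin{thm}\label{thm:round}
Suppose that the point masses at $S_\circ$ and $S_\bullet$ are joined by a continuous path in $\cT$ on which $\err(\mu)<t$. Then $S_\circ$ and $S_\bullet$ are joined by a sequence of swaps on which $\err(S)<Ct$.
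\end{thm}

We label distributions by connected components of good sets, and show that the label cannot change along the path. The induction through conditioned measures is inspired by local-to-global arguments for matroids \citep{anari2019}. The use of a gradient step is borrowed from the deformation lemma of mountain pass theory.

\begin{proof}
By adding a small target orthogonal to all the $v_i$, we may assume that $\err>0$. Let $r_0$ be a large absolute constant, and define
\[
\tau_r=\log t+4\sum_{j\ge\max\{r,r_0\}}\delta_j,\qquad t^*=4(r_0+1)e^{\tau_{r_0}}.
\]
The series converges, so $t^*=Ct$. Consider the graph whose vertices are the $n$-sets with error below $t^*$ and whose edges are swaps. We call its connected components \emph{labels}. For $r=n-|U|$, put
\[
\Omega_U=\{\mu\in\cT_U:G(\mu)<\tau_r\}.
\]
We prove the following claim by induction on $r$.
\begin{quote}
There is a locally constant map $\chi_U$ from $\Omega_U$ to labels that sends the point mass at $S$ to the component of $S$.
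\end{quote}
The case $U=\emptyset$ proves the theorem. Any two such maps agree on $\Omega_U\cap\Omega_{U'}$, because a descent from a point of the intersection stays in it and ends at a point mass. We therefore write $\chi$ for all the maps already constructed.

\emph{Step 1: bounded rank.} Let $r\le r_0$ and $\mu\in\Omega_U$. Draw $S\sim\mu$, and list $S\setminus U$ in uniformly random order as $j_1,\dots,j_r$. Given this list, Lemma~\ref{lem:couple}(i) provides random sets $S_0,\dots,S_r$ such that $S_k$ has law $\mu$ conditioned on containing $j_1,\dots,j_k$, and consecutive sets differ by at most one swap. Then $S_r=S$, and $S_0$ is independent of $S$. Each $S_k$ has unconditional law $\mu$, since its conditional law is that of $S$ given $j_1,\dots,j_k$.

By Markov's inequality, all $r+1$ sets have error below $t^*$ with probability at least $3/4$. So two independent samples from $\mu$ lie in the same component with probability at least $3/4$, and some component has mass at least $3/4$. Let $\chi_U(\mu)$ be this component. It is locally constant in $\mu$ and correct on point masses.

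\emph{Step 2: most conditionings have the same label.} Let $r>r_0$ and $\mu\in\Omega_U$. Write $\beta=\beta_{r-1}$, $\delta=\delta_{r-1}$ and $\pi=\pi_\mu$, so that $\tau_{r-1}=\tau_r+4\delta$. Call $\xi$ \emph{admissible} for $\mu$ if $\|\xi\|_\infty\le\beta$ and the set
\[
N_\xi=\{i\notin U:\ \mu[i]>0,\ G(\mu_i^\xi)<\tau_r+\delta\}
\]
has $\pi(N_\xi)>0.9$. Admissible tilts exist by Lemma~\ref{lem:step}. For $i\in N_\xi$ we have $\mu_i^\xi\in\Omega_{U\cup\{i\}}$, so $\chi(\mu_i^\xi)$ is defined. We show that any two admissible tilts $\xi,\xi'$ satisfy
\begin{equation}\label{eq:agree}
(\pi\otimes\pi)\big\{(i,j)\in N_\xi\times N_{\xi'}:\ \chi(\mu_i^\xi)=\chi(\mu_j^{\xi'})\big\}>\tfrac12.
\end{equation}

Let $\zeta^i$ and $\omega^j$ be the tilts that Lemma~\ref{lem:step} provides, in rank $r-1$, for $\mu_i^\xi$ and $\mu_j^{\xi'}$ respectively. Draw $S\sim\mu$, and then a uniform ordered pair $(i,j)$ of distinct elements of $S\setminus U$. Consider the four conditions
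\begin{equation}\label{eq:four}
i\in N_\xi,\quad j\in N_{\xi'},\quad
G(\mu_{ij}^{\xi+\zeta^i})\le G(\mu_i^\xi)+\delta,\quad
G(\mu_{ij}^{\xi'+\omega^j})\le G(\mu_j^{\xi'})+\delta.
\end{equation}
Each of the first two fails with probability below $0.1$. If $S$ were drawn from $\mu^\xi$, then given $i$ the element $j$ would have law $\pi_{\mu_i^\xi}$. By Lemmas~\ref{lem:step} and~\ref{lem:smooth}(i), the third condition therefore fails with probability at most $2(r-1)^{-1/8}+\beta\sqrt r$. The same bound holds for the fourth. For large $r_0$, all four conditions hold with probability at least $3/4$.

By Lemma~\ref{lem:couple}(i), each pair $(i,j)$ is drawn with probability
\[
\frac{\mu[i]\,\mu_i[j]}{r(r-1)}\le\frac r{r-1}\,\pi(i)\pi(j).
\]
Hence the pairs satisfying \eqref{eq:four} have $\pi\otimes\pi$-measure above $1/2$. For such a pair, consider the path
\[
\mu_i^{\xi}\ \longrightarrow\ \mu_i^{\xi+\zeta^i}\ \longrightarrow\ \mu_{ij}^{\xi+\zeta^i}\ \longrightarrow\ \mu_{ij}^{\xi'+\omega^j}\ \longrightarrow\ \mu_j^{\xi'+\omega^j}\ \longrightarrow\ \mu_j^{\xi'}.
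\]
All six distributions have $G<\tau_r+2\delta$. The second and fourth arrows are line segments, on which the mean error is affine. Along the other three we change the tilt linearly, by at most $4\beta$ in the supremum norm. By Lemma~\ref{lem:smooth}(ii), $G$ then exceeds its larger endpoint value by at most $10\sqrt r\,(4\beta)^2/8\le2\delta$. Thus $G<\tau_{r-1}$ on the whole path. The first three arrows lie in $\Omega_{U\cup\{i\}}$ and the last two lie in $\Omega_{U\cup\{j\}}$. By induction the two ends have the same label, which proves \eqref{eq:agree}.

\emph{Step 3: the majority label.} For a label $\ell$, let $w_\xi(\ell)=\pi\{i\in N_\xi:\chi(\mu_i^\xi)=\ell\}$. These weights sum to at most one, and \eqref{eq:agree} says that $\sum_\ell w_\xi(\ell)w_{\xi'}(\ell)>1/2$. So there are labels $\ell,\ell'$ with $w=w_\xi(\ell)>1/2$ and $w'=w_{\xi'}(\ell')>1/2$. If $\ell\ne\ell'$, the sum would be at most $w(1-w')+(1-w)w'<1/2$. Hence all admissible tilts have the same majority label, and we define $\chi_U(\mu)$ to be this label.

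Fix an admissible $\xi$ and perturb $\mu$ within $\Omega_U$. The law $\pi$ varies continuously, and so does $\mu_i^\xi$ for each $i$ in the original set $N_\xi$. Under a small perturbation these $i$ remain in $N_\xi$, and by induction they keep their labels. So $\xi$ remains admissible, with the same majority label, and $\chi_U$ is locally constant. Finally, tilting and conditioning do not change a point mass, so $\chi_U$ is correct on point masses.
\end{proof}

\subsection{A dimension-free exchange theorem}

\begin{thm}\label{thm:exchange}
Let $a_1,\dots,a_p$ and $b_1,\dots,b_d$ be arbitrary vectors, where $d=p+m$ and $m\ge1$. Let the targets be $y_q=\sum_jV_{qj}b_j$, and put
\[
T=\sum_j\dist^2\big(b_j,\spn\{a_1,\dots,a_p\}\big),\qquad B=\sum_j\|b_j\|^2.
\]
There is a sequence of swaps among $(d-1)$-subsets of these $p+d$ indexed vectors that starts at a set containing all the $a_i$, ends at a set containing none of them, and satisfies throughout
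\begin{equation}\label{eq:exchange}
\err(S)\le C\min\Big\{\|V\|^2\sqrt{TB},\ \ \|V\|_F^2\,\frac Tm\Big\}.
\end{equation}
\end{thm}

\begin{proof}
Suppose first that the $p+d$ vectors are linearly independent, and take $n=d-1$. For $0\le k\le p$, let $\nu^{(k)}\in\cT$ be volume sampling conditioned on excluding $a_1,\dots,a_k$ and including $a_{k+1},\dots,a_p$. Consecutive distributions $\nu^{(k)},\nu^{(k+1)}$ are the two ends of a segment in the coordinate $a_{k+1}$. Together with descents from $\nu^{(0)}$ and $\nu^{(p)}$, these segments form a path in $\cT$ between point masses of the required kinds. By Theorem~\ref{thm:round}, it suffices to bound $\err(\nu^{(k)})$ for each $k$.

Project the $b_j$ onto the orthogonal complement of $a_{k+1},\dots,a_p$. Let $M_k$ be the resulting Gram matrix and $\eta_1\ge\dots\ge\eta_d$ its eigenvalues. Under $\nu^{(k)}$, the chosen $b_j$ form a volume sample of size $k+m-1$ from the projected vectors. We have $\Tr M_k\le B$ and $\Tr M_0=T$, and $M_k-M_0$ is positive semidefinite of rank at most $k$. Weyl's inequality gives $\sum_{i>k}\eta_i\le T$.

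Let $\lambda$ be as in Lemma~\ref{lem:mean} for this sample. Part (iii) gives $m\lambda\le T$. Part (ii) and Jensen's inequality give
\[
k\le\sum_{i\le k}\frac{\eta_i}{\eta_i+\lambda}+\frac T\lambda\le k-\frac{k^2\lambda}{B+k\lambda}+\frac T\lambda.
\]
Hence $(k\lambda)^2\le T(B+k\lambda)$, and so $k\lambda\le T+\sqrt{TB}$. Since $T\le B$, we get $(k+m)\lambda\le3\sqrt{TB}$. Part (i) now yields
\[
\err(\nu^{(k)})\le\min\big\{3\|V\|^2\sqrt{TB},\ \|V\|_F^2T/m\big\}.
\]

In general, enlarge the space and add to each of the $p+d$ vectors $\gamma$ times its own new orthonormal direction, forming the targets from the perturbed $b_j$. The perturbed vectors are independent. No error decreases, as one sees by projecting back to the original space. As $\gamma\to0$, the perturbed quantities satisfy $B_\gamma\to B$ and $\limsup T_\gamma\le T$, the latter by keeping the original regression coefficients. There are finitely many swap sequences without repetitions, so one of them satisfies \eqref{eq:exchange}.
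\end{proof}

\begin{rem}
Take $m=1$, $b_d=0$ and $V=I$. The theorem then replaces $p$ vectors by $p$ others, one at a time, with error $O(\sqrt{TB})$. For $T=0$ the existence of such a sequence is the Steinitz exchange lemma. Our sequence may remove and reinsert a vector several times.
\end{rem}

\section{Connectivity: Paths Between Aligned Models}\label{sec:paths}

We now apply the exchange theorem to the neurons of one layer at a time. We then show that the resulting bound cannot be improved.

\subsection{Risk bounds along a path}

\begin{thm}\label{thm:main}
In the setting of Section~\ref{sec:prelim}, for every $m\ge1$ there is a continuous piecewise linear path from $\theta_1$ to $\theta_2$ on which
\[
\cR(\theta)^{1/2}\le\max\big\{\cR(\theta_1)^{1/2},\ \cR(\theta_2)^{1/2}+\Delta\big\},
\]
where
\begin{equation}\label{eq:Delta}
\Delta^2=C\max_{1\le l\le L}\ \kappa_l^2\Big(\alpha_l+\min\Big\{\sqrt{\alpha_lB_l},\ \frac{\rho_l}m\,\alpha_l\Big\}\Big).
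\end{equation}
\end{thm}

In particular, if every relative misalignment is at most $\eps\le1$, then
\[
\Delta^2\le C\min\{\sqrt\eps,\ \eps d/m\}\,\max_l\kappa_l^2B_l .
\]
The elementary moves in the proof are standard \citep{kuditipudi2019,nguyen2021}, and the stitched models are those considered by \citet{bansal2021}, with least squares stitchers. Theorem~\ref{thm:exchange} decides which neurons to move.

\begin{proof}
Let $\theta^{(l)}$ be the network $g^{(l)}\circ s^{(l)}\circ f_1^{(l)}$, with the stitcher absorbed into layer $l+1$. Then $\theta^{(0)}=\theta_2$. The networks $\theta_1$ and $\theta^{(L)}$ differ only in the output layer, so the risk is convex on the segment between them. It remains to join $\theta^{(l)}$ to $\theta^{(l-1)}$, for each $l$, while keeping $\cR^{1/2}\le\cR(\theta_2)^{1/2}+\Delta$.

These two networks agree below layer $l$. Let $a$ be the neurons of $f_1^{(l)}$ indexed by $I_l$, and let
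\[
b=\sigma\big(W_2^{(l)}s^{(l-1)}(f_1^{(l-1)})+c_2^{(l)}\big)
\]
be layer $l$ of $\theta^{(l-1)}$. We have $\E\|b-f_2^{(l)}\|^2\le\|W_2^{(l)}\|^2\tilde A_{l-1}$. Regard the centered neurons as vectors in $L^2$, and apply Theorem~\ref{thm:exchange} with $V=V_l$. The triangle inequality gives $T\le2\alpha_l$ and $B\le2(B_l+\alpha_l)$. For a set $S$ in the resulting sequence, let $\hat b_S$ be the best affine prediction of $b$ from the neurons in $S$. Since projection is linear, $\E\|V_l(\hat b_S-b)\|^2=\err(S)$.

Call a random vector $z$ \emph{acceptable} if $\E\|V_l(z-f_2^{(l)})\|^2\le\Delta^2$. Acceptable vectors form a convex set. For a suitable constant in \eqref{eq:Delta}, this set contains $s^{(l)}(f_1^{(l)})$, $b$ and all the $\hat b_S$. If $z$ is acceptable, then $g^{(l)}(z)$ is within $\Delta$ of $h_2$ in $L^2$, so its risk obeys the required bound.

Think of layer $l$ as $d$ slots followed by an affine readout $z$, which is absorbed into layer $l+1$. The network then outputs $g^{(l)}(z)$. A slot that the readout ignores is \emph{free}. We can load any neuron into a free slot, by moving its incoming weights and bias linearly, without changing the output.

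Initially $z=s^{(l)}(f_1^{(l)})$ and $m$ slots are free. Load the $m-1$ further neurons of the first set $S$, and move the readout linearly to $\hat b_S$. One slot is now free. For each swap $S\to S'$, load the entering neuron into that slot and move the readout linearly to $\hat b_{S'}$. This frees the slot of the leaving neuron. By convexity, $z$ is always acceptable.

At the end, the occupied slots hold $d-1$ of the $b_j$. We can move a neuron to the free slot without changing $z$, by copying it and then transferring its readout weights. Such moves place each of these $b_j$ in slot $j$. Finally, load the missing neuron and move the readout linearly to the identity. We have reached $\theta^{(l-1)}$.
\end{proof}

\begin{rem}[Comparison with stitching]
The path does not depend on the labels. Like \eqref{eq:stitch}, the bound uses alignment in one direction only, and it involves neither the norm of the stitcher nor the spectrum of model 1. When $m\ge\rho_l$, the term of layer $l$ is $O(\kappa_l^2\alpha_l)$, of the same form as in \eqref{eq:stitch}. For one hidden layer and a scalar output, this is already so with one spare neuron.
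\end{rem}

\begin{rem}[Kernel alignment]
Let $L_1,L_2$ be the integral operators of the centered linear kernels of the neurons $I_l$ and of $f_2^{(l)}$, and let $A$ be their CKA. Let $P$ project onto the range of $L_1$. Cauchy--Schwarz gives $\|PL_2P\|_F\ge A\|L_2\|_F$. Therefore
\[
\tilde A_l=\Tr(P^\perp L_2P^\perp)\le\sqrt{d\,(1-A^2)}\ \|L_2\|_F.
\]
For two whitened representations of equal dimension, $\tilde A_l/B_l=1-A$ exactly.
\end{rem}

\begin{rem}[No widening]
Removing one regressor raises the residual by at most the top eigenvalue of $\Cov(f_2^{(l)})$. So Theorem~\ref{thm:main} applies to networks that use all their neurons, once this eigenvalue is added to the residual computed from the full layer. The theorem fails for $m=0$. Take $d=2$, $\sigma(u)=u^2$, $x$ standard Gaussian in $\R^2$, and $y=(x_1^2,x_2^2)$. A network with one hidden layer and zero risk must have its two weight vectors nonzero and along the two axes. The two orderings are perfectly aligned, but no path of zero risk joins them.
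\end{rem}

\subsection{Optimality of the bound}

We first exhibit aligned families for which every half-and-half mixture has a large error.

\begin{lem}\label{lem:hybrid}
Let $0<\eps<1$ and $p=2k\ge C\eps^{-3}$, and let $a,w$ be independent and uniform in $\{\pm1\}^p$. There is a rotation $O$ such that $b=\sqrt{1-\eps}\,Oa+\sqrt\eps\,w$ has the following property. For targets $b_1,\dots,b_p$ in $L^2$ and $1\le m\le p/8$, every set $S$ with at most $k$ of the $a_i$ and at most $k+m$ of the $b_j$ satisfies
\[
\err(S)\ge\frac p{64}\min\Big\{\sqrt\eps,\ \frac{\eps p}m\Big\}.
\]
\end{lem}

This shows that Theorem~\ref{thm:exchange} is sharp. A path of networks has more freedom, since it may use neurons that belong to neither endpoint. We choose the data so that such neurons do not help.

\begin{thm}\label{thm:lower}
Let $0<\eps<1$, let $p\ge C\eps^{-3}$ be even, and let $1\le m\le p/8$. Take $L=1$, $d=p+m$ and $\sigma(u)=u^2$. There are a finitely supported data distribution and networks $\theta_1,\theta_2$, each with $p$ active neurons, such that:
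\begin{enumerate}[label=(\roman*)]
\item the active features of each network have identity covariance, and the CKA between them is $1-\eps$;
\item $\cR(\theta_1)=\alpha_1=\eps p$, $\cR(\theta_2)=0$, $\kappa_1=1$ and $B_1=\rho_1=p$;
\item every continuous path from $\theta_1$ to $\theta_2$ contains a network with
\[
\cR(\theta)>\frac p{100}\min\Big\{\sqrt\eps,\ \frac{\eps p}m\Big\}.
\]
\end{enumerate}
\end{thm}

\begin{proof}
Let $z=(a,b)\in\R^{2p}$ be as in Lemma~\ref{lem:hybrid}. For large $N$, put
\[
x_e=\omega_e\sqrt{N+z_e}\quad(1\le e\le2p),\qquad y=b,
\]
where the $\omega_e$ are uniform signs, independent of each other and of $z$. Model 1 has the neurons $x_i^2=N+a_i$ and outputs $\sqrt{1-\eps}\,Oa$. Model 2 has the neurons $x_{p+j}^2=N+b_j$ and outputs $b$. The remaining neurons have zero weights. Statements (i) and (ii) follow directly.

Output $q$ of any network in this architecture is $x^TH_qx$ plus an affine function of $x$, where $H_q$ is symmetric. The block matrix $H=[H_1\cdots H_p]$ depends continuously on $\theta$. It has rank at most $d$, because its columns lie in the span of the first-layer weight vectors. Expanding in the signs $\omega$ and using orthogonality, we get
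\begin{equation}\label{eq:walsh}
\cR(\theta)\ge Q(H)+2(N^2-1)\sum_q\sum_{e\ne e'}H_{q,ee'}^2,\qquad
Q(H)=\sum_q\E\Big(\sum_eH_{q,ee}z_e-b_q\Big)^2.
\end{equation}

Let $t$ be the threshold in (iii), and suppose that for arbitrarily large $N$ there is a path with $\cR\le t$. The covariance of $z$ is nonsingular, so by \eqref{eq:walsh} the images of these paths under $\theta\mapsto H$ are uniformly bounded. A subsequence converges in Hausdorff distance to a compact connected set $K$. This set contains the matrices $H$ of both models, which do not depend on $N$. On $K$ we have $Q\le t$, the rank is at most $d$, and every $H_q$ is diagonal.

For $H\in K$, let $S(H)$ be the set of coordinates $e$ such that $H_{q,ee}\ne0$ for some $q$. Its size is the rank of $H$, so it is at most $2k+m$. Hence $K$ is covered by two closed sets: one where $S(H)$ contains at most $k$ of the $a_i$, and one where it contains at most $k+m$ of the $b_j$. The first contains model 2 and the second contains model 1. Since $K$ is connected, they intersect. At a common point, Lemma~\ref{lem:hybrid} gives $Q(H)\ge\err(S(H))>t$, a contradiction. So (iii) holds for all large $N$.
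\end{proof}

\begin{rem}
For this pair, Theorems~\ref{thm:main} and~\ref{thm:lower} agree up to an absolute constant. With one spare neuron, stitching costs $\eps p$ and the best path costs order $\sqrt\eps\,p$. By a rank count, any network that uses at most half the neurons has risk at least $p-d/2$. Constructions that pass through such a subnetwork therefore cost order $p$ here, however small $\eps$ is.
\end{rem}

\section{Conclusion}\label{sec:conclusion}

The regression residual that controls stitching also controls mode connectivity. One spare neuron per layer is enough, at the price of a square root, and further spare neurons reduce this price at an optimal rate. Our proof gives existence only: its constant is large, and it provides no useful bound on the number of swaps. The upper bound covers ReLU and every other Lipschitz activation, after rescaling. The lower bound for unrestricted paths is proved for the quadratic activation, and we do not know whether ReLU networks attain it.

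\section{Appendix}

\subsection{Mean error of volume sampling}

\begin{proof}[Proof of Lemma~\ref{lem:mean}]
Write $b_S$ for the exterior product of the vectors indexed by $S$. For any vector $y$,
\[
\sum_{|S|=n}\vol^2(S)\dist^2\big(y,\spn\{b_j:j\in S\}\big)=\sum_{|S|=n}\|y\wedge b_S\|^2.
\]
This sum and $\sum_{|S|=n}\vol^2(S)$ are unchanged when the $b_j$ are mixed by an orthogonal matrix, because its $n$th exterior power is orthogonal. We may therefore compute both after making the $b_i$ orthogonal, with squared norms $\eta_i$. Let $u_i$ be orthonormal eigenvectors of the Gram matrix, and let $\eta_{-i}$ be $\eta$ with entry $i$ removed. We obtain
\[
\err(\mu)=\lambda\sum_i\|Vu_i\|^2q_i,\qquad q_i=\frac{\eta_i\,e_n(\eta_{-i})}{e_{n+1}(\eta)}.
\]
Here $0\le q_i\le1$ and $\sum_iq_i=n+1$, which proves (i). Also $q_i\le\eta_i/\lambda$, so $n+1\le k+\sum_{i>k}\eta_i/\lambda$. This proves (iii).

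For (ii), fix $i$ and write $e'_j=e_j(\eta_{-i})$, with $e'_{-1}=0$. Then $e_j(\eta)=e'_j+\eta_ie'_{j-1}$. Newton's inequality $e'_{n-1}e'_{n+1}\le(e'_n)^2$ implies $e'_{n+1}\le\lambda e'_n$ and $\lambda e'_{n-1}\le e'_n$. Hence
\[
\frac{\eta_ie'_{n-1}}{e_n(\eta)}\le\frac{\eta_i}{\eta_i+\lambda}\le\frac{\eta_ie'_n}{e_{n+1}(\eta)}.
\]
Summed over $i$, the two outer terms give $n$ and $n+1$.
\end{proof}

\subsection{Couplings and tilts}

We use the following known fact. Fixed-size volume sampling from any finite family is strongly Rayleigh, and hence negatively associated \citep{borcea2009}. In particular, the event $u\in S$ is nonpositively correlated with every increasing event on the other elements. By the theorem of \citet{strassen1965}, this gives the \emph{stochastic covering property} of \citet{pemantle2014}. It says that if $0<\Pr(u\in S)<1$, then the law of $S\setminus\{u\}$ given $u\in S$ and the law of $S$ given $u\notin S$ can be coupled so that the first set is contained in the second.

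\begin{proof}[Proof of Lemma~\ref{lem:couple}]
Let $\mu$ be defined by $D$, $F$ and $\xi$. Project all vectors and targets orthogonally to the $v_i$ with $i\in D$. Keep only the vectors indexed by $F\setminus D$, and multiply $v_i$ by $e^{\xi_i/2}$. Then $S\setminus D$ is a volume sample of size $n'=n-|D|$ from a linearly independent family, and the errors are unchanged. We may assume $0<n'<|F\setminus D|$, since otherwise $\mu$ is a point mass.

For (i), take $S'=S$ when $i\in S$, and use the covering property when $i\notin S$.

For (ii), let $\mu^+$ be volume sampling of size $n'+1$ from the reduced family. Adjoin a nonzero vector $u$ to this family, and apply the covering property at size $n'+1$. It shows that the law on $n'$-sets proportional to
\[
\vol^2(S)\dist^2\big(u,\spn\{v_i:i\in S\}\big)
\]
can be coupled inside a sample from $\mu^+$. If $u$ is orthogonal to all the $v_i$, this law is $\mu$. The law $\hat\mu$ is a mixture of these laws, with $u$ ranging over the nonzero projected targets. So samples from $\mu$ and $\hat\mu$ can be placed inside the same set of size $n'+1$.
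\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:smooth}]
Under any $\nu\in\cT_U$, the indicators of distinct elements are nonpositively correlated by Lemma~\ref{lem:couple}(i), and their sum is constant. The absolute values of the entries of their covariance matrix therefore sum to twice its trace, which is at most $2r$. Thus $\Var_\nu u(S)\le2r\|u\|_\infty^2$ for all $u\in\R^E$.

For any event $A$, the derivative of $t\mapsto\mu^{t\xi}(A)$ is $\Cov_{\mu^{t\xi}}(\mathbf 1_A,\xi(S))$. Its absolute value is at most $\frac12\sqrt{2r}\,\|\xi\|_\infty$, which proves (i).

For (ii), write
\[
G(\mu^\xi)=\log\sum_S\mu(S)\err(S)e^{\xi(S)}-\log\sum_S\mu(S)e^{\xi(S)}.
\]
Differentiation gives the stated gradient. With $\nu=\mu^\xi$, it also gives
\[
u^THw=\Cov_{\hat\nu}\big(u(S),w(S)\big)-\Cov_\nu\big(u(S),w(S)\big).
\]
Let $\|u\|_\infty,\|w\|_\infty\le1$. Under the coupling of Lemma~\ref{lem:couple}(ii), both $u(S)$ and $w(S)$ change by at most $2$. Bilinearity and Cauchy--Schwarz bound the difference of covariances by $4\sqrt{2r}+4\le10\sqrt r$.
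\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
For $\nu\in\cT_U$, let $\gamma(\nu)=\sum_i|\hat\nu[i]-\nu[i]|$ be the $\ell_1$ norm of the gradient. Since $\err(\nu_i)/\err(\nu)=\hat\nu[i]/\nu[i]$, we have
\[
G(\nu_i)-G(\nu)\le\frac{|\hat\nu[i]-\nu[i]|}{\nu[i]}.
\]
The right side has mean $\gamma(\nu)/r$ under $\pi_\nu$. By Markov's inequality,
\begin{equation}\label{eq:markov}
G(\nu_i)\le G(\nu)+\beta_r\gamma(\nu)
\end{equation}
outside a set of $\pi_\nu$-measure at most $1/(r\beta_r)=r^{-1/8}$.

Choose $\xi_i=-\beta_r\operatorname{sign}(\hat\mu[i]-\mu[i])$ and $\nu=\mu^\xi$. Lemma~\ref{lem:smooth}(ii) gives
\[
G(\nu)\le G(\mu)-\beta_r\gamma(\mu)+5\sqrt r\,\beta_r^2,\qquad
\gamma(\nu)\le\gamma(\mu)+10\sqrt r\,\beta_r.
\]
Therefore $G(\nu)+\beta_r\gamma(\nu)\le G(\mu)+15\sqrt r\,\beta_r^2=G(\mu)+\delta_r$. This proves the first assertion. Together with \eqref{eq:markov}, it proves the second with $\pi_\nu$ in place of $\pi_\mu$ and failure probability $r^{-1/8}$. By Lemma~\ref{lem:smooth}(i), passing to $\pi_\mu$ adds at most $\beta_r\sqrt r\le r^{-1/8}$.
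\end{proof}

\subsection{Mixtures of two randomly rotated families}

\begin{proof}[Proof of Lemma~\ref{lem:hybrid}]
Adding vectors can only lower the error. So it suffices to treat sets made of $(a_i)_{i\in I}$ and $(b_j)_{j\in J}$ with $|I|=k$ and $|J|=k+m$. Denote the error of such a set by $\Phi_{I,J}(O)$. We bound its average over $J$ from below, and then show that for a random rotation all $J$ have nearly the same error.

Let $O_I$ consist of the columns of $O$ indexed by $I$. After the $a_i$ with $i\in I$ are projected out, $b$ has Gram matrix $M=I_p-(1-\eps)O_IO_I^T$. Its eigenvalues are $1$ and $\eps$, each with multiplicity $k$. Let $\lambda$ be as in Lemma~\ref{lem:mean} with $n=k+m$, and put $\gamma=(m+1)/k\le4m/p\le1/2$. Part (ii) of that lemma gives
\[
\frac\eps{\eps+\lambda}\le\gamma+\frac\lambda{1+\lambda}\le\gamma+\lambda,\qquad\text{so}\qquad\frac\eps2\le\lambda(\gamma+\eps+\lambda).
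\]
Considering the cases $\lambda\le\sqrt\eps$ and $\lambda>\sqrt\eps$, we get $\lambda\ge\eps/(2\gamma+4\sqrt\eps)$. By part (i), for every $O$ and $I$ the volume sampling average of $\Phi_{I,J}(O)$ over $J$ is
\begin{equation}\label{eq:average}
(k+m+1)\lambda\ \ge\ \Lambda:=\frac{p\,\eps}{16(\sqrt\eps+m/p)}\ \ge\ \frac p{32}\min\Big\{\sqrt\eps,\frac{\eps p}m\Big\}\ \ge\ \frac{p\eps}{32}.
\end{equation}

Next, $M^{-1}=I_p+\eps^{-1}(1-\eps)O_IO_I^T$. The Schur complement formula gives
\[
\Phi_{I,J}(O)=\Tr\Big[\big((M^{-1})_{J^c,J^c}\big)^{-1}\Big]=\sum_{i=1}^{k-m}\frac\eps{\eps+(1-\eps)\varsigma_i^2},
\]
where the $\varsigma_i$ are the singular values of the submatrix $O_{J^c,I}$. Each summand is an $\eps^{-1/2}$-Lipschitz function of $\varsigma_i$, and the vector of singular values is $1$-Lipschitz in the Frobenius norm. So $\Phi_{I,J}$ is $\sqrt{p/\eps}$-Lipschitz.

Let $O$ be Haar distributed on $SO(p)$. By invariance under signed permutations of determinant one, $\E\Phi_{I,J}$ depends only on $|I|$ and $|J|$. A $1$-Lipschitz function on $SO(p)$ deviates from its mean by more than $u$ with probability at most $2e^{-cpu^2}$ \citep[Chapter~5]{meckes2019}. A union bound over the at most $4^p$ pairs $(I,J)$ therefore yields a rotation for which every $\Phi_{I,J}(O)$ is within $C'\sqrt{p/\eps}$ of its mean, where $C'$ is an absolute constant.

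For this rotation, the errors of any two pairs of the same sizes differ by at most $2C'\sqrt{p/\eps}$. When $p\ge C\eps^{-3}$, this is at most $p\eps/64\le\Lambda/2$. By \eqref{eq:average}, every $\Phi_{I,J}(O)$ is then at least $\Lambda/2$, which proves the lemma.
\end{proof}

\end{document}
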